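# Sharp Worst-Case Complexity of Global Optimization in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the number of evaluations needed to minimize a non-convex functional to within $\epsilon$ over a bounded convex subset $C$ of a Hilbert space. We assume that the functional is Lipschitz continuous on $C$ for a seminorm $\sup_{g\in G}|\langle g,\cdot\rangle|$. We also assume that the errors made in projecting $C$ and $G$ onto $m$ basis functions have known bounds whose product $R_m$ decreases to zero. This covers the setting of Houska and Chachuat's branch-and-lift algorithm whenever $C$ has a relative interior point with a finite expansion, for instance when $C=-C$.

For every such sequence $R_m$, we express the logarithm of the optimal worst-case evaluation count as an explicit integral, with a non-asymptotic remainder. The upper bound comes from a deterministic algorithm that solves one convex subproblem per evaluation. The lower bound holds for all randomized algorithms with local access to the functional. For $R_m\sim\alpha m^{-p}$, the logarithm is asymptotic to $(p+1)^{1+1/p}(\alpha/\epsilon)^{1/p}$, whereas the branch-and-lift estimate has order $\epsilon^{-1/p}\log(1/\epsilon)$. For exponential rates, the branch-and-lift exponent is halved. A known convex term may be added to the cost without extra evaluations.

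**Keywords** Infinite-dimensional optimization · Complete search · Branch-and-lift · Oracle complexity · Metric entropy

## 1 Introduction

In optimal control and the calculus of variations, the decision variable is a function. Complexity estimates for spatial branch-and-bound are of little use for such problems, since they grow exponentially with the size of the discretization. Houska and Chachuat [8], building on [7], showed that a regularity condition on the cost functional can take the place of the dimension. Their main result [8, Theorem 2] bounds the iteration count of a branch-and-lift algorithm in terms of a rate of convergence of projection errors. For a rate of order $m^{-p}$, the bound is $\exp(O(\epsilon^{-1/p}\log(1/\epsilon)))$, and for an exponential rate it is $\exp(O(\log^2(1/\epsilon)))$. They give no lower bound.

In Lipschitz optimization, it is classical that worst-case evaluation counts are governed by covering numbers [13, 16]; see [4] for a recent account. Instance-dependent refinements are known in finite dimensions [3], and covering numbers also control cutting-plane methods for differences of convex functions [14]. Projection errors can be converted into covering numbers by the techniques of Lorentz [11] and Carl [5]. These suggest the order $\epsilon^{-1/p}$, but they lose a constant factor in the exponent, and hence a power of the evaluation count.

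Exact leading terms of covering numbers are known for ellipsoids [1, 2, 6]. However, the sets allowed in [8] need not be ellipsoids, and only a product of their projection errors is prescribed. An ellipsoid with semi-axes $\alpha m^{-p}$ gives the exponent $p(\alpha/\epsilon)^{1/p}$, which turns out to be too small, by a factor of four when $p=1$.

This paper asks for the best possible run-time bound in terms of the rate, including the constant in the exponent.

### 1.1 Problem Formulation

Let $H$ be a real Hilbert space with an orthonormal sequence $\Phi_1,\Phi_2,\ldots$, and write $x_k:=\langle x,\Phi_k\rangle$. Let $P_m$ be the orthogonal projection onto the span of $\Phi_1,\ldots,\Phi_m$, with $P_0:=0$, and let $Q_m:=I-P_m$. For a nonempty set $G\subseteq H$, put $\|h\|_G:=\sup_{g\in G}|\langle g,h\rangle|$. We consider the problem

$$\inf_{x\in C}\ F(x)+\Psi(x). \tag{1}$$

A point of $C$ is *$\epsilon$-suboptimal* if its cost exceeds the infimum by at most $\epsilon$. The problems in [8] have $\Psi=0$.

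**Assumption 1.** *The set $C\subset H$ is nonempty, bounded and convex. The function $\Psi:C\to\mathbb R$ is convex and bounded below. For a bounded set $G\subset H$, the functional $F:H\to\mathbb R$ satisfies*

$$\forall x,y\in C,\qquad |F(x)-F(y)|\le\|x-y\|_G. \tag{2}$$

A *rate* is a positive nonincreasing sequence $R=(R_m)_{m\ge0}$ that tends to zero.

**Assumption 2.** *For a rate $R$, positive numbers $d_m,\delta_m$ are given such that*

$$\forall m\ge0,\qquad \sup_{x\in C}\|Q_mx\|\le d_m,\qquad \sup_{g\in G}\|Q_mg\|\le\delta_m,\qquad d_m\delta_m=R_m.$$

Let $\mathcal P_1(R)$ be the class of all problems satisfying both assumptions. Let $\mathcal P_2(R)$ be the subclass in which $d_m$ equals a constant $\gamma$. The second class is the natural one when $C$ is a ball.

An algorithm knows all the data except $F$, which it accesses through a *local oracle*. The answer at $x\in H$ includes $F(x)$, and it is the same for any two functionals that agree near $x$. In particular, it may contain all existing derivatives. The returned point counts as an oracle call.

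**Definition 1.** *For $q\in\{1,2\}$, let $N_q(\epsilon)$ be the least number of oracle calls with which a deterministic algorithm finds an $\epsilon$-suboptimal point for every problem in $\mathcal P_q(R)$. Let $N_q^{\rm ran}(\epsilon)$ be the same quantity for randomized algorithms that succeed with probability at least $1/2$ on each problem.*

### 1.2 Outline and Contributions

The main result, Theorem 1 in Sect. 4, shows that $\log N_q(\epsilon)$ and $\log N_q^{\rm ran}(\epsilon)$ both equal

$$\int_\epsilon^{R_0}\ \min_{m:\,R_m<t}\ \frac{m}{1-(R_m/t)^q}\ \frac{\mathrm dt}{t}$$

up to an explicit remainder. The remainder is of lower order for algebraic and exponential rates, which are worked out in Sect. 5.

Sect. 2 derives Assumptions 1 and 2 from the hypotheses of [8], under one extra condition on $C$. This condition holds for the constraint sets specified in the examples of [8], and Sect. 5 shows that it cannot be dropped. The algorithm is presented in Sect. 3, and Sect. 6 concludes.

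Several tools are borrowed. Covering an ellipsoid block by block goes back to Dumer, Pinsker and Prelov [6]; see also [1, 2]. Lemma 4 is a constructive variant of a theorem of Rogers [15], obtained by the greedy method [12]. The sums in Lemma 2 are reverse water-filling formulas, as in the rate-distortion theory of Gaussian processes [10]. Lemma 7 is the standard adversary argument [13]. What is new is the solution of the extremal problem over all pairs $(C,G)$ with a given rate, through the weights of Lemma 3 and the matching sets of Theorem 1. A proximal step then produces feasible points without affecting the leading constant.

## 2 Regularity Conditions and the Effective Dimension

We first recall the hypotheses of [8, Theorem 2], with the basis normalized and indexed from one. The set $C$ is bounded and convex with nonempty relative interior, and $F$ is $K$-Lipschitz on $H$. Moreover, for a set $\mathcal G\subseteq H$ and a constant $L$,

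$$\forall x,y\in C,\ \forall m\ge1,\qquad |F(x-Q_my)-F(x)|\le L\,\|Q_my\|_{\mathcal G}, \tag{3}$$

$$\overline R_m:=\sup_{x\in C}\|Q_mx\|\cdot\sup_{g\in\mathcal G}\|Q_mg\|\ \longrightarrow\ 0. \tag{4}$$

We read "relative interior" in the algebraic sense, as the pointwise-bounded subsets of $L_2$ used in [8] require.

**Definition 2.** *A point $x^\circ\in C$ is a* finite center *of $C$ if $Q_mx^\circ=0$ for some $m$, and if for each $x\in C$ there is $t>0$ with $x^\circ-t(x-x^\circ)\in C$.*

Thus a finite center is a relative interior point with a finite expansion. If $C=-C$, then $0$ is a finite center. If the basis is complete and $x$ is an interior point of $C$, then $P_mx$ is a finite center for large $m$.

**Lemma 1.** *Suppose that the hypotheses of [8] hold and that $C$ has a finite center. Then (2) holds for a bounded set $G$ such that, for all large $m$,*

$$\sup_{g\in G}\|Q_mg\|\le L\sup_{g\in\mathcal G}\|Q_mg\|.$$

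*Proof.* If $C$ lies in the range of some $P_m$, take for $G$ the ball of radius $K$ in that range. Otherwise the first factor in (4) never vanishes, so the second is eventually finite. Choose $m_0\ge1$ for which it is finite and $Q_{m_0}x^\circ=0$. Define

$$G:=\{v+LQ_{m_0}g\ :\ v=P_{m_0}v,\ \|v\|\le K,\ g\in\mathcal G\}.$$

This set is bounded and satisfies the asserted inequality for $m\ge m_0$. Also, $\|h\|_G=K\|P_{m_0}h\|+L\|Q_{m_0}h\|_{\mathcal G}$.

Given $x,y\in C$, let $h:=(y-x)/N$ with $N$ a large integer. The point $x^\circ-h$ is the midpoint of $x^\circ+\frac2N(x-x^\circ)$ and $x^\circ-\frac2N(y-x^\circ)$, so it belongs to $C$. Since $Q_{m_0}h=-Q_{m_0}(x^\circ-h)$, condition (3) gives, for every $x'\in C$,

$$|F(x'+h)-F(x')|\le K\|P_{m_0}h\|+|F(x'+Q_{m_0}h)-F(x')|\le\|h\|_G.$$

Summing over $x'=x+ih$ for $0\le i<N$ proves (2). □

Consequently, any rate that bounds $L\overline R_m$ for large $m$ satisfies Assumption 2 after finitely many of its terms are enlarged.

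**Definition 3.** *For $q\in\{1,2\}$ and $0<\epsilon<R_0$, the* effective dimension *and the* complexity exponent *of a rate $R$ are*

$$\nu_q(\epsilon):=\min_{m:\,R_m<\epsilon}\ \frac{m}{1-(R_m/\epsilon)^q},\qquad \mathcal E_q(\epsilon):=\int_\epsilon^{R_0}\nu_q(t)\,\frac{\mathrm dt}t.$$

The function $\nu_q$ is nonincreasing and at least $1$. From now on we fix $q$ and $\epsilon$, and abbreviate

$$\nu:=\nu_q(\epsilon),\qquad \ell:=\log\frac{e\nu R_0}{\epsilon}\ge1,\qquad \eta:=\frac1{4\nu},\qquad \mu:=(1-\eta)\epsilon.$$

In Sects. 2–4, all constants implied by $O(\cdot)$ are absolute.

Let $S_m:=R_m^q$, let $\check S$ be the greatest convex minorant of the sequence $S$, and put $u_k:=\check S_{k-1}-\check S_k$ for $k\ge1$. For $0<t<R_0$, define

$$\theta(t):=t^q/\nu_q(t),\qquad n(t):=\#\{k:u_k>\theta(t)\}.$$

**Lemma 2.**

1. *We have $u_1\ge u_2\ge\cdots>0$ and $\sum_{k>m}u_k=\check S_m\le S_m$. Equality holds if $m=0$ or $u_m>u_{m+1}$.*
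2. *For $0<t<R_0$, we have $1\le n(t)\le\nu_q(t)$ and*
$$\sum_{k\ge1}\min\{u_k,\theta(t)\}=t^q,\qquad \mathcal E_q(t)=\frac1q\sum_{k\le n(t)}\log\frac{u_k}{\theta(t)},\qquad \Big(\frac{u_1}{\theta(t)}\Big)^{1/q}\le\frac{\nu_q(t)R_0}t.$$
3. *We have $\nu_q(\mu)\le2\nu$ and $\mathcal E_q(\mu)\le\mathcal E_q(\epsilon)+1$.*

*Proof.* 1. The sequence $\check S$ is convex and tends to zero. It is positive, because $k\mapsto c\max\{m+1-k,0\}$ is a convex minorant of $S$ for each $m$ and small $c>0$. This gives the first two assertions. If $m=0$ or $u_m>u_{m+1}$, a small increase of $\check S_m$ preserves convexity, so maximality forces $\check S_m=S_m$.

2. The map $\vartheta\mapsto s:=\sum_k\min\{u_k,\vartheta\}$ is an increasing, locally piecewise linear bijection from $(0,u_1)$ onto $(0,S_0)$. Its slope is $n:=\#\{k:u_k>\vartheta\}\ge1$. By part 1, $s\le m\vartheta+S_m$ for all $m\ge1$, with equality for $m=n$. Hence

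$$\vartheta=\max_{m\ge1}\frac{s-S_m}m. \tag{5}$$

For $s=t^q$, this says that $\vartheta=\theta(t)$. The first identity follows, and $s\ge n\vartheta$ gives $n(t)\le\nu_q(t)$.

The continuous function $W:=\sum_{k\le n}\log(u_k/\vartheta)$ tends to zero as $t\to R_0$. Away from the breakpoints,

$$\mathrm dW=-n\,\frac{\mathrm d\vartheta}{\vartheta}=-\frac{\mathrm ds}{\vartheta}=-q\,\nu_q(t)\,\frac{\mathrm dt}t.$$

Thus $W=q\,\mathcal E_q(t)$. The last inequality follows from $u_1\le R_0^q$ and $\nu_q(t)\ge1$.

3. By (5), $\vartheta$ is a $1$-Lipschitz function of $s$. Since $\epsilon^q-\mu^q\le q\eta\epsilon^q\le\theta(\epsilon)/2$, we get $\theta(\mu)\ge\theta(\epsilon)/2$, and so $\nu_q(\mu)\le2\nu$. Therefore $\mathcal E_q(\mu)-\mathcal E_q(\epsilon)\le-2\nu\log(1-\eta)\le\frac83\nu\eta<1$. □

## 3 Complete Search with Weighted Partitions

The analysis in [8] uses the rate at one truncation order and resolves all retained coefficients to the same accuracy. The method below uses the rate at all orders to decide how finely each coefficient is resolved. Throughout this section, the problem belongs to $\mathcal P_q(R)$, and $\theta:=\theta(\mu)$ and $n:=n(\mu)\le2\nu$.

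### 3.1 A Norm Adapted to the Tolerance

For a positive sequence $a=(a_k)_{k\ge1}$ that is constant for $k>n$, write

$$\|h\|_a^2:=\sum_{k\le n}a_kh_k^2+a_{n+1}\|Q_nh\|^2.$$

Define

$$\sigma_k:=\mu\max\{u_k/\theta,1\}^{1/q},\qquad \Lambda_0:=0,\qquad \Lambda_k:=\sigma_k^{-q},\qquad \lambda_m:=\Lambda_{m+1}-\Lambda_m.$$

Then $\lambda_0>0$, all $\lambda_m$ are nonnegative, and $\lambda_m=0$ for $m>n$. Set

$$A_k:=\begin{cases}\sum_{m<k}\lambda_mS_m/d_m^2&\text{if }q=1,\\ \gamma^{-2}&\text{if }q=2,\end{cases}\qquad |h|^2:=\sum_{k\le n}\sigma_k^2A_kh_k^2+\mu^2A_{n+1}\|Q_nh\|^2.$$

**Lemma 3.** *We have $\|x\|_A\le1$ for all $x\in C$, and $\|h\|_G\le|h|$ for all $h\in H$.*

*Proof.* If $\lambda_m>0$, then $m=0$ or $u_m>u_{m+1}$. Hence Lemma 2 gives

$$\sum_m\lambda_mS_m=\sum_m\lambda_m\sum_{k>m}u_k=\sum_k\Lambda_ku_k=\mu^{-q}\sum_k\min\{u_k,\theta\}=1.$$

For $q=1$ and $x\in C$, it follows that $\|x\|_A^2=\sum_m\lambda_mS_m\|Q_mx\|^2/d_m^2\le1$. For $q=2$, the same bound is just $\|x\|\le\gamma$.

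Put $B_k:=\sum_{m<k}\lambda_mS_m/\delta_m^2$. The same computation shows that $\|g\|_B\le1$ for $g\in G$. For $q=1$, the Cauchy–Schwarz inequality gives

$$A_kB_k\ge\Big(\sum_{m<k}\frac{\lambda_mS_m}{d_m\delta_m}\Big)^2=\Lambda_k^2=\sigma_k^{-2}.$$

For $q=2$, we have $S_m/\delta_m^2=\gamma^2$, so $A_kB_k=\Lambda_k=\sigma_k^{-2}$. In both cases, $|\langle g,h\rangle|\le\|g\|_B\|h\|_{1/B}\le|h|$. □

### 3.2 Partitioning

**Lemma 4.** *For an integer $b\ge1$ and $0<\rho<1$, the unit ball of $\mathbb R^b$ can be covered by at most $12b^2\rho^{-b}\log(9b^2/\rho)$ balls of radius $\rho$. Their centers can be computed in $(9b^2/\rho)^{O(b)}$ arithmetic operations.*

*Proof.* Put $h:=\rho/(2b+2)$, $\rho_0:=\rho-2h$ and $\tau:=(1-\rho_0^2)^{1/2}$. Let $X$ consist of the points of $(h/\sqrt b)\mathbb Z^b$ in the unit ball, so that $\#X\le(9b^2/\rho)^b$. Rounding coordinates toward zero maps the unit ball into $X$ and moves points by at most $h$.

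Let $\|x\|\le1$, and fix a line through $0$ and $x$. Consider the intersection of the balls $B(0,\tau)$ and $B(x,\rho_0)$. Because $\tau^2+\rho_0^2=1$, it contains the $(b-1)$-dimensional disk of radius $\tau\rho_0$ centered at $\tau^2x$ and orthogonal to the line. It also contains a segment of the line through $\tau^2x$ of length at least

$$\tau+\rho_0-1=\frac{2\tau\rho_0}{1+\tau+\rho_0}\ge\frac{\tau\rho_0}2.$$

By convexity, its volume is at least $\omega_{b-1}(\tau\rho_0)^b/(2b)$, where $\omega_b$ denotes the volume of the unit ball. Now $\omega_b\le2\omega_{b-1}$ and $\rho_0^b\ge\rho^b/e$. So a uniformly random point of $B(0,\tau)$, rounded to $X$, lies within $\rho_0+h$ of $x$ with probability at least $\kappa:=\rho^b/(4eb)$.

By averaging, for every subset of $X$, some point of $X$ lies within $\rho_0+h$ of at least a fraction $\kappa$ of that subset. Greedy selection therefore covers $X$ with at most $1+\kappa^{-1}\log\#X$ balls of radius $\rho_0+h$, in time polynomial in $b\cdot\#X$. The concentric balls of radius $\rho$ cover the unit ball, and their number obeys the stated bound. □

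Split $\{1,\ldots,n\}$ into consecutive blocks $I_1,\ldots,I_J$ of length $b:=\lceil\sqrt n\rceil$, the last possibly shorter. Then $J\le b\le3\sqrt\nu$. Let $\rho_j:=\mu/\sigma_{\min I_j}<1$, and let $Z_j\subset\mathbb R^{I_j}$ be the centers given by Lemma 4 for the radius $\rho_j$. Define

$$Y_j:=\Big\{\sqrt{i\eta/J}\ \zeta\ :\ \zeta\in Z_j,\ i=0,1,\ldots,\lceil J/\eta\rceil\Big\},$$

$$\mathcal Z:=\Big\{\sum_{k\le n}A_k^{-1/2}y_k\Phi_k\ :\ y\in Y_1\times\cdots\times Y_J\Big\}.$$

With each $z\in\mathcal Z$ we associate the cell $\mathcal X(z):=\{x\in C:|x-z|^2\le(1+\eta)\mu^2\}$. Cells may overlap or be empty.

**Lemma 5.** *The cells cover $C$, and $\log\#\mathcal Z\le\mathcal E_q(\epsilon)+O(\sqrt\nu\,\ell)$. The sets $Y_j$ can be computed in $\exp(O(\sqrt\nu\,\ell))$ operations.*

*Proof.* Let $x\in C$ and $\xi^j:=(\sqrt{A_k}\,x_k)_{k\in I_j}$. By Lemma 3, $\|\xi^j\|\le1$. So one of the scale factors $r_j=\sqrt{i\eta/J}$ satisfies $\|\xi^j\|^2\le r_j^2\le\|\xi^j\|^2+\eta/J$. Choose $y^j\in r_jZ_j$ with $\|\xi^j-y^j\|\le\rho_jr_j$. Since $\sigma_k\le\mu/\rho_j$ on $I_j$, the corresponding $z\in\mathcal Z$ satisfies

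$$|x-z|^2\le\mu^2\sum_jr_j^2+\mu^2A_{n+1}\|Q_nx\|^2\le\mu^2\big(\|x\|_A^2+\eta\big)\le(1+\eta)\mu^2.$$

For the count, Lemma 2 gives $1/\rho_j\le\sigma_1/\mu\le2\nu R_0/\mu\le e^\ell$. Also $\nu\le e^\ell$. Lemma 4 thus yields the operation count, together with

$$\log\#Y_j\le\#I_j\log(1/\rho_j)+O(\ell).$$

For $j\ge2$, monotonicity of $\sigma_k$ gives $\#I_j\log(1/\rho_j)\le\sum_{k\in I_{j-1}}\log(\sigma_k/\mu)$. Summing over $j$ and using Lemma 2,

$$\log\#\mathcal Z\le b\ell+\sum_{k\le n}\log\frac{\sigma_k}\mu+O(J\ell)=\mathcal E_q(\mu)+O(\sqrt\nu\,\ell)\le\mathcal E_q(\epsilon)+O(\sqrt\nu\,\ell).\qquad\square$$

### 3.3 Upper and Lower Bounds on a Cell

The center $z$ need not be feasible. Replacing it by an arbitrary point of its cell could double the error, which would change the leading constant in the exponent. Instead, we let $\hat x(z)\in C$ be any solution, to within $\eta^3\epsilon/2$ in value, of the convex problem

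$$\inf_{x\in C}\ \phi(x),\qquad \phi(x):=\Psi(x)+\frac{|x-z|^2}{2\mu}. \tag{6}$$

**Lemma 6.** *For every $x\in\mathcal X(z)$,*

$$(F+\Psi)(\hat x(z))\le(F+\Psi)(x)+\big(1-\tfrac38\eta^2\big)\epsilon.$$

*Proof.* Write $\hat x:=\hat x(z)$ and $t:=\eta/(1+\eta)$. Approximate optimality and strong convexity give

$$\phi(\hat x)-\frac{\eta^3\epsilon}2\le\phi\big(tx+(1-t)\hat x\big)\le t\phi(x)+(1-t)\phi(\hat x)-\frac{t(1-t)}{2\mu}|x-\hat x|^2.$$

Rearrange and divide by $t$. Since $\Psi(\hat x)\le\phi(\hat x)$ and $x\in\mathcal X(z)$, we obtain

$$\Psi(\hat x)\le\Psi(x)+\frac{(1+\eta)\mu}2-\frac{|x-\hat x|^2}{2(1+\eta)\mu}+\frac{(1+\eta)\eta^2\epsilon}2.$$

On the other hand, (2) and Lemma 3 give

$$F(\hat x)\le F(x)+|x-\hat x|\le F(x)+\frac{(1+\eta)\mu}2+\frac{|x-\hat x|^2}{2(1+\eta)\mu}.$$

Add the two inequalities, and use $(1+\eta)\mu=(1-\eta^2)\epsilon$ and $\eta\le\frac14$. □

### 3.4 The Algorithm

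---

**Algorithm 1:** Complete search with weighted partitions

**Input:** Tolerance $\epsilon\in(0,R_0)$; class index $q$; bounds $d_m,\delta_m$

**Initialization:**

1. Compute the weights $\sigma_k,A_k$ and the sets $Y_1,\ldots,Y_J$, and set $U:=\infty$

**Repeat** for each $z\in\mathcal Z$:

2. Compute $\hat x(z)$ from (6)
3. Evaluate $(F+\Psi)(\hat x(z))$; if it is less than $U$, assign it to $U$ and set $x^*:=\hat x(z)$

**Output:** The point $x^*\in C$ and the enclosure $[U-\epsilon,U]$ of the infimum

---

Three comments concern the cost of an iteration.

- The set $\mathcal Z$ is the set of leaves of a tree of depth $J$, in which each level lifts the search by one block of coefficients. A depth-first traversal need not store $\mathcal Z$.
- Problem (6) does not involve $F$. Convex subproblems over $C$ are also used in [8], to test cells for feasibility.
- Suppose that $\Psi=0$ and that linear functionals can be minimized over $C$. Then $k$ Frank–Wolfe steps solve (6) to within $2\sup_{x,y\in C}|x-y|^2/(\mu(k+2))$ [9]. Since $|x-y|\le2\sigma_1\le2e^\ell\mu$, it suffices to take $e^{O(\ell)}$ steps. The bound in Theorem 1(a) then also covers the total number of linear minimizations, with a larger absolute constant.

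## 4 Complexity Analysis

The lower bound rests on hiding a well at a random location.

**Lemma 7.** *Let $\|\cdot\|_*$ be a continuous seminorm on $H$, let $r>\epsilon$, and let $w$ be a random point of $C$ such that $\mathbb P(\|w-z\|_*\le r)\le\kappa$ for all $z\in H$. Put*

$$F_w(x):=\min\{0,\|x-w\|_*-r\}.$$

*Suppose that a randomized algorithm makes at most $N$ local oracle calls and finds an $\epsilon$-suboptimal point of each $F_w$ on $C$ with probability at least $1/2$. Then $N\ge1/(2\kappa)$.*

*Proof.* Fix the random seed and run the algorithm on $F=0$ for at most $N$ calls. The points visited do not depend on $w$. With probability at least $1-N\kappa$, all of them satisfy $\|w-z\|_*>r$, so that $F_w$ vanishes near each of them. In that event the run on $F_w$ is identical, and it cannot return a point of negative value, although $F_w(w)=-r<-\epsilon$. Averaging over the seed gives $1/2\le N\kappa$. □

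Define $D_R:=\{x\in H:\|Q_mx\|^2\le R_m^q\text{ for all }m\ge0\}$. We can now state the main result.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $R$ be a rate, $q\in\{1,2\}$ and $0<\epsilon<R_0$. Put $\nu=\nu_q(\epsilon)$ and $\ell=\log(e\nu R_0/\epsilon)$.*

*(a) For every problem in $\mathcal P_q(R)$, Algorithm 1 returns an $\epsilon$-suboptimal point after at most*
$$\exp\big(\mathcal E_q(\epsilon)+c\sqrt\nu\,\ell\big)$$
*iterations, each consisting of one convex problem (6) and one evaluation of the cost.*

*(b) Let $\Psi=0$. For $q=1$, let $C=G=D_R$. For $q=2$, let $C$ be the ball of any radius $\gamma>0$ about the origin, and let $G=D_R/\gamma$. Consider a randomized algorithm with a local oracle that finds an $\epsilon$-suboptimal point with probability at least $1/2$ for each $F$ satisfying (2). In the worst case, it needs at least*
$$\exp\big(\mathcal E_q(\epsilon)-c\sqrt\nu\,\ell\big)$$
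*oracle calls.*

*Consequently, $\log N_q(\epsilon)$ and $\log N_q^{\rm ran}(\epsilon)$ both differ from $\mathcal E_q(\epsilon)$ by at most $c\sqrt\nu\,\ell$.*

*Proof.* Part (a) follows from Lemmas 5 and 6. The problems in part (b) belong to $\mathcal P_q(R)$, with $d_m=\delta_m=\sqrt{R_m}$ for $q=1$, and with $d_m=\gamma$, $\delta_m=R_m/\gamma$ for $q=2$. So the last assertion follows from (a) and (b), and it remains to prove (b).

*Step 1: Grouping the coefficients.* Now let $\theta:=\theta(\epsilon)$ and $b:=\lceil\sqrt\nu\rceil$. Define

$$a_k:=\begin{cases}u_k/\theta&\text{if }u_k\le\theta,\\(u_k/\theta)^{1/q}&\text{otherwise,}\end{cases}\qquad \psi(t):=\begin{cases}t&\text{if }t\le1,\\1+\log t&\text{otherwise.}\end{cases}$$

The sequence $a_k$ is nonincreasing. By Lemma 2,

$$\sum_k\min\{a_k,1\}=\nu,\qquad \sum_k\psi(a_k)=\nu+\mathcal E_q(\epsilon),\qquad \psi(a_1)\le\ell.$$

Put $v_j:=u_{(j+1)b}$ and $t_j:=a_{(j+1)b}$ for $j\ge1$. Monotonicity gives $b\sum_{j\ge1}\psi(t_j)\ge\sum_{k\ge2b}\psi(a_k)$. Hence we can fix a finite $J$ such that

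$$b\sum_{j\le J}\psi(t_j)\ge\nu+\mathcal E_q(\epsilon)-2b\ell-1,\qquad b\sum_{j\le J}\min\{t_j,1\}\le\nu. \tag{7}$$

Let $H_j$ be the span of the $\Phi_k$ with $(j-1)b<k\le jb$, and let $x^j$ denote the component of $x$ in $H_j$. Consider the product of balls

$$D:=\{x\in H_1\oplus\cdots\oplus H_J\ :\ \|x^j\|^2\le bv_j\text{ for all }j\}.$$

For $x\in D$ and $(j-1)b\le m<jb$, we have

$$\|Q_mx\|^2\le\sum_{i\ge j}bv_i\le\sum_{k>jb}u_k\le S_{jb}\le S_m.$$

Thus $D\subseteq D_R$. Moreover, $\|h\|_D=\sum_{j\le J}\sqrt{bv_j}\,\|h^j\|$. Let $\|\cdot\|_*:=\|\cdot\|_D$ for $q=1$, and $\|\cdot\|_*:=\gamma^{-1}\|\cdot\|_D$ for $q=2$. In both cases $\|\cdot\|_*\le\|\cdot\|_G$, so the functionals $F_w$ of Lemma 7 satisfy (2) on all of $H$.

*Step 2: The location of the well.* Let $\xi_1,\ldots,\xi_J$ be independent, with $\xi_j$ uniform in the unit ball of $H_j$. Put

$$w:=\sum_{j\le J}s_j\xi_j,\qquad s_j:=\begin{cases}\sqrt{bv_j}&\text{if }q=1,\\ \gamma\epsilon^{-1}\sqrt{b\min\{v_j,\theta\}}&\text{if }q=2.\end{cases}$$

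For $q=1$, we have $w\in D\subseteq C$. For $q=2$, we have $\|w\|^2\le\gamma^2\epsilon^{-2}\sum_k\min\{u_k,\theta\}=\gamma^2$, so again $w\in C$. Given $z\in H$, put $\zeta_j:=z^j/s_j$. Substituting $\theta=\epsilon^q/\nu$ gives, in both cases,

$$\|w-z\|_*=\frac{\epsilon}\nu\sum_{j\le J}b\,t_j\|\xi_j-\zeta_j\|. \tag{8}$$

*Step 3: A small-ball estimate.* Let $\xi$ be uniform in the unit ball of $\mathbb R^b$, and let $\zeta\in\mathbb R^b$. For $t>0$,

$$\mathbb E\,e^{-bt\|\xi-\zeta\|}\le\frac1{\omega_b}\int_{\mathbb R^b}e^{-bt\|y\|}\,\mathrm dy=\frac{b!}{(bt)^b}\le e\sqrt b\,(et)^{-b}.$$

For $t<1$, Jensen's inequality also bounds the expectation by $(\mathbb E\,e^{-b\|\xi-\zeta\|})^t\le(e\sqrt b\,e^{-b})^t$. Therefore, for all $t>0$,

$$\mathbb E\,e^{-bt\|\xi-\zeta\|}\le(e\sqrt b)^{\min\{t,1\}}\,e^{-b\psi(t)}. \tag{9}$$

Take $r:=\epsilon(1+1/\nu)$. Markov's inequality, independence and (7)–(9) yield

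$$\begin{aligned}\log\mathbb P(\|w-z\|_*\le r)&\le\nu+1+\sum_{j\le J}\log\mathbb E\,e^{-bt_j\|\xi_j-\zeta_j\|}\\&\le-\mathcal E_q(\epsilon)+2+2b\ell+\frac\nu b\log(e\sqrt b)\\&\le-\mathcal E_q(\epsilon)+O(\sqrt\nu\,\ell).\end{aligned}$$

Lemma 7 now proves (b). □

*Remark 1.* The hard problems also satisfy the hypotheses of [8], with $\mathcal G=G$, $L=1$, $K=\delta_0$ and $\overline R_m\le R_m$. Their constraint sets have the finite center $0$. For $q=1$, the proof works equally well with the finite-dimensional set $C=D$.

*Remark 2.* The lower bound is a worst-case statement about local oracles. It does not exclude faster methods for a particular pair $(C,G)$, or methods that exploit a symbolic expression for $F$. For very irregular rates, we do not claim that the remainder is small compared with $\mathcal E_q(\epsilon)$.

*Remark 3.* The term $\Psi$ needs no regularity beyond Assumption 1. For example, one may add the control cost $\|x\|^2$, which violates the hypotheses of [8] on the set $\{x\in L_2[0,1]:|x(t)|\le1\}$; see [8, Example 4].

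## 5 Case Study: Algebraic and Exponential Rates

We now evaluate Theorem 1 for the two kinds of rate considered in [8, Example 6].

**Corollary 1.** *Let $\alpha,\beta,p>0$. The following statements hold as $\epsilon\to0$, for both $N_q$ and $N_q^{\rm ran}$.*

1. *If $R_m\sim\alpha m^{-p}$, then*
$$\log N_1(\epsilon)\sim(p+1)^{1+\frac1p}\Big(\frac\alpha\epsilon\Big)^{1/p},\qquad \log N_2(\epsilon)\sim\frac{(2p+1)^{1+\frac1{2p}}}2\Big(\frac\alpha\epsilon\Big)^{1/p}.$$
2. *If $\log R_m\sim-\beta m$, then $\log N_q(\epsilon)\sim\log^2(1/\epsilon)/(2\beta)$ for $q=1,2$.*

*Proof.* As $t\to0$, all indices with $R_m<t$ tend to infinity. So only the asymptotic behavior of $R_m$ matters for $\nu_q(t)$.

1. For $R_m=\alpha m^{-p}$ and real $m$, put $y:=(R_m/t)^q$. The expression to be minimized is $(\alpha/t)^{1/p}y^{-1/(pq)}/(1-y)$, which is least at $y=1/(pq+1)$. Rounding $m$ changes the value by a factor $1+o(1)$. Comparison with constants slightly above and below $\alpha$ then gives, whenever $R_m\sim\alpha m^{-p}$,

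$$\nu_q(t)\sim\frac{(pq+1)^{1+1/(pq)}}{pq}\Big(\frac\alpha t\Big)^{1/p}.$$

Integrating, $\mathcal E_q(\epsilon)\sim p\,\nu_q(\epsilon)$. The remainder in Theorem 1 is $O(\epsilon^{-1/(2p)}\log(1/\epsilon))$.

2. Every index with $R_m<t$ is at least $(1-o(1))\beta^{-1}\log(1/t)$. For fixed $\kappa>0$, the choice $m=\lceil(1+\kappa)\beta^{-1}\log(1/t)\rceil$ gives $R_m/t\to0$. Hence $\nu_q(t)\sim\beta^{-1}\log(1/t)$, and integration gives the stated value of $\mathcal E_q(\epsilon)$. The remainder is $O(\log^{3/2}(1/\epsilon))$. □

By Lemma 1, the upper bounds for $q=1$ apply under the hypotheses of [8], provided that $C$ has a finite center and $L\overline R_m$ is eventually bounded by the given rate. By Remark 1, their constants cannot be lowered for that class. The table compares the leading terms of the logarithm of the iteration count. Here $\varrho>0$ is the lifting parameter of [8], and the middle column is obtained from the count in [8, Example 6].

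| Bound on $L\overline R_m$ | Branch-and-lift estimate | Algorithm 1 (optimal) |
|---|---|---|
| $\alpha m^{-p}$ | $\big(2(1+\varrho)\alpha/\epsilon\big)^{1/p}\log(1/\epsilon)$ | $(p+1)^{1+1/p}(\alpha/\epsilon)^{1/p}$ |
| $\alpha e^{-\beta m}$ | $\beta^{-1}\log^2(1/\epsilon)$ | $\frac12\beta^{-1}\log^2(1/\epsilon)$ |

In the algebraic case, the new bound is the old one raised to a power that tends to zero. In the exponential case, it is the square root of the old one, to leading order in the exponent.

The last example shows that the finite center is needed. Without it, the hypotheses of [8] do not imply any bound of the form $\exp(O(\epsilon^{-1/p}))$.

**Example 1.** Fix $p>0$, and choose increasing even integers $n_i$ with $2^{-i/p}\log n_i\to\infty$. Let $V$ be the closed span of the $\Phi_k$ with $k$ odd, and define

$$\bar x:=\sum_{i\ge1}2^{-i}\Phi_{n_i},\qquad C:=\{\bar x+v:v\in V,\ \|v\|\le1\},\qquad \mathcal G:=\{n_i^{-p}\Phi_{n_i}:i\ge1\}.$$

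The set $C$ has nonempty relative interior, and $\overline R_m\le2m^{-p}$. No point of $C$ has a finite expansion.

Fix $i$, and let $\pi_i$ be the orthogonal projection onto the span $V_i$ of the $\Phi_k$ with $k$ odd and $k<n_i$. Take

$$r:=2^{-i}n_i^{-p},\qquad \|h\|_*:=\|\pi_ih\|,\qquad w:=\bar x+\xi,$$

where $\xi$ is uniform in the unit ball of $V_i$.

The functionals $F_w$ of Lemma 7 are $1$-Lipschitz, and they satisfy (3) with $L=1$. Indeed, let $y\in C$. If $m\ge n_i$, then $\pi_iQ_my=0$, so the left side of (3) vanishes. If $m<n_i$, then $\|Q_my\|_{\mathcal G}\ge r$, while $F_w$ takes values in $[-r,0]$.

Lemma 7 applies with $\kappa=r^{n_i/2}$. At the tolerance $\epsilon_i:=r/2$, every algorithm therefore needs $N_i\ge\frac12r^{-n_i/2}$ calls, and

$$\epsilon_i^{1/p}\log N_i\ge2^{-(i+1)/p}\Big(\frac p2\log n_i-\log2\Big)\longrightarrow\infty.\qquad\diamond$$

## 6 Conclusions

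Under Assumptions 1 and 2, the logarithm of the worst-case oracle complexity of global optimization in Hilbert space equals the integral $\mathcal E_q(\epsilon)$, up to the remainder in Theorem 1. For algebraic and exponential rates this identifies the leading constant, and it shows that randomization and derivative information do not change that constant. When the constraint set has a finite center, the result replaces the branch-and-lift estimate of [8] for these rates by one whose leading term is optimal. Algorithm 1 is designed for the worst case and performs no fathoming. We have not tested it numerically, and combining its cells with adaptive bounding remains to be studied.
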